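# Winner-Take-All Networks with Separated or Noisy Competition Need exp(Θ(n^{1−1/k})) Parts for Typical Gaussian Polynomials of Degree k

Claude

*Autonomous unpublished manuscript*

**Abstract**— A winner-take-all (WTA) network is a universal approximator without hidden neurons, provided that enough parts compete. We study how many parts are needed for $n$ standard Gaussian inputs and a fixed mean square error. We assume either that the prototypes are separated relative to their spread, or that they are arbitrary and the competition has a fixed relative noise level. Under either assumption, a typical Hermite polynomial of fixed degree $k\ge2$ requires $\exp(\Theta(n^{1-1/k}))$ parts, and this many suffice. The lower bound extends to noisy cascades of any depth. The upper bound is attained by one nearest-prototype competition with constant outputs. Under the same assumptions, some 1-Lipschitz functions require $\exp(n^{1-O(\varepsilon\sqrt{\log(1/\varepsilon)})})$ parts for a small fixed error $\varepsilon$. The lower bounds also apply to every rule that selects its prototypes from a Gaussian sample of size at most $e^{cn}$. Noiseless networks with arbitrarily crowded prototypes are not covered.

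*Keywords:* Winner-Take-All; Universal Approximation; Nearest Prototype; Mixture of Experts; Curse of Dimensionality.

## 1. Introduction

A WTA network stores one prototype in each of $m$ parts. The part nearest to the input wins and produces the output. Lotfi and Akbarzadeh-T. [14] proved universal approximation for an emotional neural network built on WTA competition, and proposed competition as a way to gain capacity without adding hidden neurons. Universality does not say what this substitution costs when there are many inputs.

Polynomials are a natural test. A polynomial of degree $k$ is computed by one hidden layer of $O(n^k)$ neurons with polynomial activation. On the other hand, putting a prototype close to a typical Gaussian input takes $e^{\Omega(n)}$ prototypes. We show that, for separated or noisy competition and a typical Hermite polynomial of degree $k$, the optimal number of parts satisfies

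$$\log m=\Theta\big(n^{1-1/k}\big).$$

Competition is therefore far more expensive than hidden neurons, although it does not have to cover the input space. In our construction the prototypes come from extreme examples, on which the associated multilinear form is of order $\sqrt n$. The winner has a correlation of order only $n^{-1/(2k)}$ with the input. The $k$-th power of this correlation is exactly offset by the extreme value.

The result has two restrictions. The lower bound needs separation or noise, and we have not been able to remove this hypothesis. The upper bound holds for polynomials satisfying an explicit flatness condition, which random polynomials satisfy with probability tending to one.

### 1.1. Related works

Maass [15] studied the computational power of WTA gates. Approximation rates for gated models, which deteriorate with the ambient or intrinsic dimension, are given in [13, 21, 22]. Boix-Adserà [5] proved an exponential lower bound for narrow experts approximating the vector-valued identity map. That argument permits arbitrary gates, so it cannot apply to a scalar target, whose own level sets would serve as a gate.

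The closest work is by De, Nadimpalli and Servedio [9]. Building on [17, 18], they showed that approximating a Euclidean ball by one polytope in Gaussian measure takes $\exp(\Theta(\sqrt n))$ facets. Their bound needs no separation, and its exponent is the one we find for $k=2$. Nadimpalli [16] gives general upper bounds for approximating suprema of Gaussian processes by few affine functions. We know of no earlier determination of the exponent for $k\ge3$.

Several ideas below have earlier sources. Smoothing a maximum and bounding its derivatives follows [4, 8]. Testing degree-$k$ coefficients against a pseudorandom tensor is inspired by query complexity [1, 19], where similar exponents occur. The construction uses Appell polynomials [2], iterated Poincaré inequalities as in [12], and importance sampling [7].

Section 2 defines the model. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 gives applications, and Section 6 concludes.

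## 2. The architecture and the target functions

### 2.1. Competition

Throughout, $x$ is a standard Gaussian vector in $\mathbb R^n$, $n\ge2$. A *competition* among $m$ parts selects

$$I=\arg\max_{i\le m}\Big\{-\tfrac12|x-c_i|^2+b_i+\nu\eta_i\Big\}.\tag{1}$$

Here $c_i$ are the prototypes, $b_i$ are thresholds, $\nu\ge0$, and the $\eta_i$ are independent standard Gaussians. Ties go to the smallest index. Up to a common term the scores are affine in $x$, so (1) includes linear routing.

Let $0<\delta\le1$, and suppose that the prototypes lie in a ball of radius $R>0$. The competition is

- *$\delta$-separated* if $|c_i-c_j|\ge\delta R$ for all $i\ne j$;
- *$\delta$-noisy* if $\nu\ge\delta R$.

The winner $i$ outputs

$$g=G_i\big(A_ix,\ \max_j x_j\big),\qquad A_i\in\mathbb R^{h\times n},$$

where $G_i$ is any measurable function. For example, $h=2$ covers a part made of an excitatory and an inhibitory neuron, with the largest input as an additional signal. The *error* for a target $f$ is $(\mathbb E(f-g)^2)^{1/2}$, averaged over the input and the noise.

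A *cascade* is a finite rooted tree. Each internal node holds a competition among its children, with its own radius and independent noise, and the leaves produce the output. The *size* $L$ is the largest value of $\sum_t\log m_t$ along a path, where $m_t\ge2$ is the number of competitors at step $t$. A single competition has $L=\log m$, and a cascade has at most $e^L$ leaves. A cascade is *$\delta$-noisy* if all its competitions among three or more parts are. Two-way competitions are unrestricted.

### 2.2. Flat polynomials

For tensors, a dot denotes contraction and $\|\cdot\|_F$ the Euclidean norm. The injective norm $\|S\|_{\rm inj}$ is the maximum of $|S(u_1,\dots,u_j)|$ over unit vectors. Its dual, the nuclear norm $\|S\|_*$, is the infimum of $\sum|u_1|\cdots|u_j|$ over decompositions $S=\sum u_1\otimes\cdots\otimes u_j$. A tensor of order $j\ge1$ consists of $n^{j-1}$ vectors of length at most $\|S\|_{\rm inj}$, so

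$$\|S\|_F\le n^{(j-1)/2}\|S\|_{\rm inj}.\tag{2}$$

Define the Hermite tensors by $e^{v\cdot x-|v|^2/2}=\sum_j H_j(x)\cdot v^{\otimes j}/j!$. For a symmetric tensor $T$ of order $k\ge2$, put

$$f_T(x)=T\cdot H_k(x)/\sqrt{k!}.$$

Then $\|f_T\|_2=\|T\|_F$. Also, every polynomial $f$ of degree at most $k$ satisfies $\|f\|_p\le C_{k,p}\|f\|_2$ [11].

We call $T$ *$B$-flat* if

$$\|T\|_F\le1,\qquad \|T\|_{\rm inj}\le Bn^{-(k-1)/2}.$$

By (2), this is the smallest possible order of the injective norm of a unit tensor. The next lemma is standard; see [20].

**Lemma 1.** *Fix $k$. With probability tending to one as $n\to\infty$, a uniformly random unit tensor of order $k$ is $C\sqrt{k\log k}$-flat, and a uniformly random unit symmetric tensor is $C\sqrt{k!\,k\log k}$-flat. Here $C$ is absolute.*

*Proof.* Let $S$ be a standard Gaussian element of either space. For unit vectors, $S(u_1,\dots,u_k)$ is a centered Gaussian of variance at most one. The sphere has a $1/(2k)$-net with at most $(5k)^n$ points, and $\|S\|_{\rm inj}$ is at most twice the maximum over $k$-tuples from this net. A union bound gives $\|S\|_{\rm inj}\le C\sqrt{nk\log k}$ with probability tending to one. Likewise $\|S\|_F^2$ exceeds half the dimension of the space, which is $n^k$ or at least $n^k/k!$. ∎

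## 3. The number of parts that is necessary

In this section $C$ depends only on $k$.

**Theorem 1.** *Let $T$ be symmetric of order $k$, with $\|T\|_F=1$. Let $g$ be the output of a single $\delta$-separated competition or of a $\delta$-noisy cascade, of size $L$. Put $\Lambda=\delta^{-4}L+h+\log n$. Then*

$$\mathbb E(f_T-g)^2\ \ge\ 1-C\big(\|T\|_{\rm inj}\,\Lambda^{k/2}\big)^{2/(6k+3)}.$$

*In particular, if $T$ is $B$-flat with $B$ and $k$ fixed, and $\Lambda=o(n^{1-1/k})$, then the network is asymptotically no better than the constant zero.*

We first show that a smooth selection rule learns little about $f_T$. We then show that both kinds of competition are close to such rules.

**Lemma 2.** *Let $Y$ have conditional density $q(y|x)$. To each $y$ assign a subspace $V_y$ of dimension at most $d$, from a list of at most $e^d$ subspaces, where $d\ge1$. Let $P_y$ be the projection onto $V_y$, and let $\nabla_\perp$ denote differentiation in $x$ along $V_y^\perp$. Suppose that each $q(y|\cdot)$ has bounded derivatives of all orders along $V_y^\perp$, and that*

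$$\mathbb E\Big(\frac{\|\nabla_\perp^rq(Y|x)\|_*}{q(Y|x)}\Big)^2\le\beta^{2r}\qquad(1\le r\le k).$$

*Then, for every measurable $s$ with $|s|\le1$,*

$$|\mathbb E\,f_T(x)\,s(Y,P_Yx)|\le C\|T\|_{\rm inj}(\beta+\sqrt d)^k.$$

*Proof.* Fix $y$ and write $V=V_y$. The generating function and the symmetry of $T$ give

$$T\cdot H_k(x)=\sum_{j=0}^k\binom kj\,T\cdot\big(H_j^V\otimes H_{k-j}^{V^\perp}\big),$$

where the factors are the Hermite tensors of the two components of $x$. The function $s$ is constant along $V^\perp$. Gaussian integration by parts along $V^\perp$ therefore replaces $H_{k-j}^{V^\perp}q$ by $\nabla_\perp^{k-j}q$.

The tensor $H_j^V$ is a signed sum of at most $j!$ products of the vector $P_yx$ and the matrix $P_y$. Hence $\|H_j^V\|_*\le j!\,(|P_yx|^2+d)^{j/2}$. Integrating over $y$ bounds the quantity in the lemma by

$$C\|T\|_{\rm inj}\sum_{j=0}^k\mathbb E\Big[(|P_Yx|^2+d)^{j/2}\,\frac{\|\nabla_\perp^{k-j}q\|_*}{q}\Big].$$

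Gaussian concentration and a union bound over the list give $\mathbb E\max_y|P_yx|^{2j}\le Cd^j$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 3.** *Let $w_1,\dots,w_m$ have norms at most $1$ and mutual distances at least $\delta$. Let $I$ maximize $l_i(x)=w_i\cdot x+b_i$. Given $x$, draw $J$ with probabilities $p_i\propto e^{\beta l_i(x)}$. Then*

$$\mathbb P(J\ne I)\le\frac{2\sqrt{2\log m}}{\beta\delta^2},\qquad \|\nabla^rp_i\|_*\le r!\,(2\beta)^rp_i.$$

*Proof.* Put $\bar w=\sum_i p_iw_i$. Since $p_I=\max_ip_i\ge\sum_ip_i^2$,

$$1-p_I\le\sum_{i\ne j}p_ip_j\le\delta^{-2}\sum_{i,j}p_ip_j|w_i-w_j|^2=\frac{2\operatorname{div}\bar w}{\beta\delta^2}.$$

Moreover, $\mathbb E\operatorname{div}\bar w=\mathbb E\,x\cdot\bar w\le\mathbb E\max_ix\cdot w_i\le\sqrt{2\log m}$.

For the second claim, use $\nabla p_i=\beta\sum_jp_ip_j(w_i-w_j)$. Differentiating a product of $r$ probabilities gives $r$ terms. Each term acquires one new probability, which is summed out, and one vector of length at most $2\beta$. Induction gives the bound. ∎

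Next consider a $\delta$-noisy cascade whose two-way competitions are noiseless. At every other node, subtract a common term from the scores and divide by $\nu$. They become $l_j(x)+\eta_j$, with $l_j$ affine and $|\nabla l_j|\le1/\delta$. Let $Y$ record all the winners along the path, together with the winning score $v$ at each noisy node.

Let $\phi$ and $\Phi$ be the normal density and distribution function, and put $\Psi=-\log\Phi$. The conditional density of $Y$ is the indicator of the two-way outcomes multiplied by $e^\ell$, where

$$\ell=\sum_t\ell_t,\qquad \ell_t=\log\phi(v-l_I(x))-\sum_{j\ne I}\Psi(v-l_j(x)),$$

and $t$ runs over the noisy nodes visited.

**Lemma 4.** *With derivatives taken in $x$ at fixed $Y$,*

$$\mathbb E\big(e^{-\ell}\|\nabla^re^\ell\|_*\big)^2\le C(L/\delta^2)^r\qquad(1\le r\le k).$$

*Proof.* The Gaussian tail estimates give $|\Phi^{(j)}(s)|/\Phi(s)\le C(1+|s|)^j(1-\Phi(s))$ for $1\le j\le k$ and all real $s$. Since $1-\Phi\le\min(1,\Psi)$, the chain rule yields

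$$|\Psi^{(r)}(s)|\le C(1+|s|)^r\Psi(s).$$

Condition on $x$ and on the history before step $t$, and put $s_j=v-l_j(x)$. The maximum $v$ has distribution function $\prod_j\Phi(v-l_j)$, so $\sum_j\Psi(s_j)$ is a standard exponential variable.

An index with $s_j>2\sqrt{\log m_t}$ has $|\Psi^{(r)}(s_j)|\le Ce^{-s_j^2/4}\le C/m_t$. Every other index has $|s_j|\le2\sqrt{\log m_t}+\max_i|\eta_i|$, because $s_j\ge\eta_j$. Also $s_I=\eta_I$. It follows that

$$\|\nabla^r\ell_t\|_*\le(\delta^{-2}\log m_t)^{r/2}\,\zeta_t\qquad(1\le r\le k),$$

where the conditional $p$-th moment of $\zeta_t$ is bounded in terms of $k$ and $p$ alone.

Put $a_t=\log m_t$. This is determined before step $t$, and $\sum a_t\le L$. Hölder's inequality gives, for $p\ge1$,

$$\mathbb E\Big(\sum_ta_t\zeta_t\Big)^p\le L^{p-1}\,\mathbb E\sum_ta_t\zeta_t^p\le C_{k,p}L^p.$$

The same holds with $\zeta_t^2$ in place of $\zeta_t$. For $r\ge2$ we use $a_t^{r/2}\le L^{r/2-1}a_t$ and obtain

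$$\mathbb E\|\nabla^r\ell\|_*^p\le C_{k,p}(L/\delta^2)^{rp/2}.\tag{3}$$

For $r=1$, the vectors $\nabla\ell_t$ are martingale differences, since $e^{\ell_t}$ is a conditional density. Burkholder's inequality in Hilbert space [6] states that $\mathbb E|\sum\nabla\ell_t|^p\le C_p\,\mathbb E(\sum|\nabla\ell_t|^2)^{p/2}$ for $p\ge2$. So (3) holds for $r=1$ too.

Finally, $e^{-\ell}\nabla^re^\ell$ is a sum, over partitions of the $r$ slots, of tensor products of derivatives of $\ell$. Apply Hölder's inequality and (3). ∎

**Proof of Theorem 1.** Condition on the noise of the separated competition, or of the two-way competitions in the cascade. This only changes thresholds, so we may assume that these competitions are noiseless.

Let $\omega$ consist of the winning leaf $i$ and the index $j$ of the largest input. Let $V_\omega$ be spanned by the rows of $A_i$, the coordinate vector $e_j$, and the normals of the two-way competitions on the path. There are at most $ne^L$ such subspaces, each of dimension at most $h+1+L/\log2$.

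The output is a function of $(\omega,P_\omega x)$. Put $\hat f=\mathbb E[f_T\mid\omega,P_\omega x]$, and let $s(\omega,P_\omega x)$ be its sign. Then

$$\mathbb E(f_T-g)^2\ge1-\|\hat f\|_2^2,\qquad \|\hat f\|_1=\mathbb E\,f_T\,s(\omega,P_\omega x).$$

Let $\kappa=\|T\|_{\rm inj}\Lambda^{k/2}$. We may assume $\kappa\le1$. Take $\beta=\lambda\sqrt\Lambda$ with $\lambda\ge1$. Define $\omega'$ by replacing $j$ with the soft winner of Lemma 3, applied to $e_1,\dots,e_n$. In the separated case, replace $i$ in the same way, using the centered prototypes divided by $R$. Lemma 3 gives $\mathbb P(\omega'\ne\omega)\le4/\lambda$.

Let $Y$ be $\omega'$, together with the winning scores in the case of a cascade. The two-way indicators are constant along $V_{\omega'}^\perp$. Lemmas 3 and 4 and the product rule therefore verify the hypothesis of Lemma 2, with $d=C\Lambda$ and with $C\beta$ in place of $\beta$. Hence

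$$\|\hat f\|_1\le C\kappa\lambda^k+2\,\mathbb P(\omega'\ne\omega)^{1/2}\le C\kappa\lambda^k+4\lambda^{-1/2}.$$

The choice $\lambda=\kappa^{-2/(2k+1)}$ gives $\|\hat f\|_1\le C\kappa^{1/(2k+1)}$. The theorem follows from $\|\hat f\|_2^2\le\|\hat f\|_1^{2/3}\|f_T\|_4^{4/3}$. ∎

## 4. A network that attains the bound

In this section $C$ depends only on $k$ and $B$.

**Theorem 2.** *Let $k\ge2$, $B>0$ and $0<\varepsilon<1$, and let $n\ge n_0(k,B,\varepsilon)$. For every symmetric $B$-flat $T$ of order $k$ and every $\rho\in[0,1]$, there is a single competition with constant outputs and zero thresholds such that:*

1. *its error for $f_T$ is at most $\varepsilon$;*
2. *$\log m\le C\varepsilon^{-4}n^{1-1/k}$;*
3. *for some $R>0$, its prototypes lie in a ball of radius $R$, their mutual distances are at least $R$, and $\nu=\rho R$.*

### 4.1. The distribution of the prototypes

Regard $T$ as a multilinear function of $y=(y_1,\dots,y_k)\in\mathbb R^N$, where $N=kn$. Write $\varrho=|y|/\sqrt n$. Flatness gives

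$$|T(y)|\le C\sqrt n\,\varrho^k,\qquad|\nabla T(y)|\le C\varrho^{k-1},\qquad\|\nabla^2T(y)\|_{\rm op}\le Cn^{-1/2}\varrho^{k-2}.\tag{4}$$

Fix a smooth function $\chi$ equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. Put $Q(y)=T(y)\chi(|y|^2/N)$. Then $Q$ is odd in each block. By (4), there is $C_0=C_0(k,B)\ge1$ such that everywhere

$$|\nabla Q|\le C_0,\qquad\|\nabla^2Q\|_{\rm op}\le C_0/\sqrt n.$$

Let $0<a\le1/(4C_0)$ and $\tau=a\sqrt n$. For $|t|\le\tau$ and $u\in\mathbb R^N$, let $\langle\cdot\rangle_{t,u}$ denote the mean under

$$\mu_{t,u}(dy)\ \propto\ \exp\big(tQ(y)+u\cdot y-|y|^2/2\big)\,dy.$$

The Hessian of the negative log-density lies between $\frac34I$ and $\frac54I$. Every such measure has three standard properties:

- $\operatorname{Var}F\le2\langle|\nabla F|^2\rangle$;
- a 1-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/4}$;
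- the covariance lies between $\frac45I$ and $\frac43I$.

See [3]; the lower covariance bound is the Cramér–Rao inequality.

Put $z=y-u$. For a smooth vector field $X$ of polynomial growth, integration by parts gives

$$\langle z\cdot X\rangle=\langle\operatorname{div}X\rangle+t\langle\nabla Q\cdot X\rangle.\tag{5}$$

Taking $X=z$ shows that $\langle|z|^2\rangle^{1/2}\le\sqrt N+\sqrt n/4$. By concentration, each moment of $|z|/\sqrt n$ is bounded.

Let $\mathcal D=\nabla_1\otimes\cdots\otimes\nabla_k$ denote the derivative taken once in each block. The key estimate says that even a tilt of order $\sqrt n$ changes the mixed response to $u$ only slightly.

**Lemma 5.** *For all $|t|\le\tau$ and all $u$,*

$$\big\|\mathcal D_u\langle Q\rangle_{t,u}-T\big\|_F\le C\Big(a+\frac{1+|u|}{\sqrt n}\Big).$$

*Proof.* Fix $t$ and $u$. For $J\subseteq\{1,\dots,k\}$, define the Appell tensor

$$\mathcal A_J(y)=\Big(\bigotimes_{j\in J}\nabla_{v_j}\Big)\frac{e^{v\cdot y}}{\langle e^{v\cdot y}\rangle}\bigg|_{v=0}.$$

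Then $\mathcal A_\emptyset=1$, and $\langle\mathcal A_J\rangle=0$ for $J\ne\emptyset$. Differentiation in $y_j$ turns $\mathcal A_J$ into $\mathrm{Id}\otimes\mathcal A_{J\setminus\{j\}}$ if $j\in J$, and into zero otherwise. For a tensor $S$ of order $k$, contracted in the slots $J$, induction with the variance inequality gives

$$\langle\|S\cdot\mathcal A_J\|_F^2\rangle\le2^{|J|}\,|J|!\,\|S\|_F^2.$$

Fix $S$ with $\|S\|_F=1$, and put $\psi_j=S\cdot\mathcal A_{\{j+1,\dots,k\}}$. Thus $\psi_0$ is a centered scalar, $\nabla_{y_j}\psi_{j-1}=\psi_j$ and $\psi_k=S$. All $\psi_j$ have second moment at most $C$. Moreover,

$$S\cdot\mathcal D_u\langle Q\rangle=\langle Q\psi_0\rangle.$$

It suffices to compare this number with $S\cdot T$. It is at most $C$ in absolute value, because $\operatorname{Var}Q\le2C_0^2$. This settles the case $|u|>\sqrt n/4$.

Suppose now that $|u|\le\sqrt n/4$. The event $|y|>2\sqrt N$ has probability at most $2e^{-N/16}$. Outside it, (4) gives $|\nabla Q(y)-\nabla T(z)|\le C|u|/\sqrt n$. The variance inequality and the moment bounds on $z$ yield

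$$|\langle(Q(y)-T(z))\psi_0\rangle|\le C(1+|u|)/\sqrt n.\tag{6}$$

Let $F_j=T(\cdot,\dots,\cdot,z_{j+1},\dots,z_k)$, with $j$ free slots. Then $F_0=T(z)$ and $F_k=T$, and $F_j$ does not depend on $y_j$. Applying (5) in block $j$ gives

$$\langle F_{j-1}\cdot\psi_{j-1}\rangle=\langle F_j\cdot\psi_j\rangle+t\langle E_j\cdot\psi_{j-1}\rangle,\tag{7}$$

where $E_j=T(\cdot,\dots,\cdot,\nabla_{y_j}Q,z_{j+1},\dots,z_k)$ has $j-1$ free slots.

For $j\ge2$, flatness and (2) give

$$\|E_j\|_F\le n^{(j-2)/2}\,Bn^{-(k-1)/2}\,C_0\,|z|^{k-j}=\frac{BC_0}{\sqrt n}\Big(\frac{|z|}{\sqrt n}\Big)^{k-j}.$$

For $j=1$, we have $E_1=\nabla_1Q(y)\cdot\nabla_1T(z)$. The bounds on $Q$ and (4) give $\langle|\nabla E_1|^2\rangle\le C/n$. Hence $\operatorname{Var}E_1\le C/n$, which suffices because $\psi_0$ is centered.

In both cases the last term of (7) is at most $C\tau/\sqrt n=Ca$ in absolute value. Summing over $j$ gives $|\langle T(z)\psi_0\rangle-T\cdot S|\le Ca$. Combine this with (6). ∎

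Now put

$$\sigma=n^{-1/(2k)},\qquad Z_\pm(u)=\langle e^{u\cdot y}\rangle_{\pm\tau,0},\qquad D(u)=\tfrac12\log\frac{Z_+(u)}{Z_-(u)}.$$

Note that $\tau\sigma^k=a$ and $\sigma^2n=n^{1-1/k}$.

**Lemma 6.** *If $\sigma\le a$ and $X$ is standard Gaussian in $\mathbb R^N$, then*

$$\|\tanh D(\sigma X)-aT(X)\|_2\le Ca^2.$$

*Proof.* Changing the sign of one block exchanges $\mu_{\tau,0}$ and $\mu_{-\tau,0}$. So their normalizing constants agree, $D$ is odd in each block, and

$$D(u)=\frac12\int_{-\tau}^\tau\langle Q\rangle_{t,u}\,dt.$$

The function $F(X)=D(\sigma X)-aT(X)$ is also odd in each block. Its derivatives in some blocks remain odd, and hence centered, in the others. We may therefore apply the Gaussian Poincaré inequality in each block in turn. With Lemma 5, this gives

$$\|F\|_2\le(\mathbb E\|\mathcal DF\|_F^2)^{1/2}\le C\tau\sigma^k(a+n^{-1/2}+\sigma)\le Ca^2.$$

Finally, $\tanh$ is 1-Lipschitz, $|\tanh s-s|\le|s|^3$, and $\|T(X)\|_6\le C$. ∎

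### 4.2. Proof of Theorem 2

We build a random network with thresholds, and remove the thresholds at the end. The parameter $a$ stays fixed as $n\to\infty$.

**Step 1: splitting the input into blocks.** Let $\gamma_1,\dots,\gamma_k$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of $x$. Put $\xi_j=\gamma_j-k^{-1}\sum_i\gamma_i$. Then $X=(x/\sqrt k+\xi_j)_{j\le k}$ is standard Gaussian in $\mathbb R^N$. With $\bar v=\sum_jv_j/\sqrt k$,

$$\mathbb E[e^{v\cdot X-|v|^2/2}\mid x]=e^{\bar v\cdot x-|\bar v|^2/2}.$$

Applying $T\cdot\mathcal D_v$ at $v=0$ gives

$$f_T(x)=\theta\,\mathbb E[T(X)\mid x],\qquad\theta=k^{k/2}/\sqrt{k!}.\tag{8}$$

Let $M=\lceil a^{-4}\rceil$. Take independent copies $\xi^1,\dots,\xi^M$, and form $X^1,\dots,X^M$ from them with the same $x$.

**Step 2: the parts.** Put $R=1.2\,\sigma\sqrt{Mn}$ and $\nu=\rho R$, and let

$$K=\exp\big(\nu^2+M(1+4k\sigma^2n)\big),\qquad m=\lceil nK\rceil.$$

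Thus $\log m\le Ca^{-4}n^{1-1/k}$.

Generate the $m$ parts independently. For each part and each $\alpha\le M$, draw a uniform sign $s^\alpha$ and then $y^\alpha\sim\mu_{s^\alpha\tau,0}$. Draw also a standard Gumbel variable $\Gamma$. The weight vector, threshold and output of the part are

$$w=\frac\sigma{\sqrt k}\sum_{\alpha,j}y_j^\alpha,\qquad b=\sigma\sum_\alpha y^\alpha\cdot\xi^\alpha+\Gamma,\qquad o=\frac\theta{aM}\sum_\alpha s^\alpha.$$

Its score $w\cdot x+b+\nu\eta$ equals $\log W+\Gamma$, where

$$W=\exp\Big(\sigma\sum_\alpha y^\alpha\cdot X^\alpha+\nu\eta\Big).$$

By the Gumbel-max identity, part $i$ wins with probability $W_i/\sum_jW_j$ when only the Gumbel variables are averaged out.

**Step 3: the error.** Let $\mathbb E'$ denote expectation given $x$ and the $\xi^\alpha$. Reweight the law of one part by $W/\mathbb E'W$. Under this law the signs are independent, with means $\tanh D(\sigma X^\alpha)$. Lemma 6 and (8) therefore give

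$$\mathbb E\,\frac{\mathbb E'[W(o-f_T(x))^2]}{\mathbb E'W}\le\frac{\theta^2}{a^2M}+\Big(Ca+\frac\theta{\sqrt M}\Big)^2\le Ca^2.\tag{9}$$

The first term bounds the variance of the signs. The second accounts for the error in Lemma 6 and for replacing (8) by an average of $M$ conditionally independent terms.

The covariance bound gives $\nabla^2\log Z_\pm\preceq2I$, so $Z_\pm(2u)\le Z_\pm(u)^2e^{2|u|^2}$. Let $\mathcal G$ be the event that $|X^\alpha|^2\le2N$ for all $\alpha$. Its probability tends to one, and on it

$$\frac{\mathbb E'W^2}{(\mathbb E'W)^2}\le e^{\nu^2}\prod_\alpha2e^{2\sigma^2|X^\alpha|^2}\le K.$$

On $\mathcal G$, Chebyshev's inequality shows that $\sum_jW_j\ge\frac m2\mathbb E'W$ except with conditional probability $4/n$. When this inequality holds, we bound each $W_i/\sum_jW_j$ by $2W_i/(m\mathbb E'W)$. This contributes at most twice the left side of (9) to the mean square error.

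On the exceptional events the loss is at most $(\theta/a+|f_T(x)|)^2$. Their contribution tends to zero by the Cauchy–Schwarz inequality. So for large $n$ the mean square error, averaged over the random network, is at most $Ca^2$.

**Step 4: separation.** Each $\mu_{\pm\tau,0}$ is centered, because it is invariant under changing the signs of any two blocks. Given all the signs, the joint law of the vectors $y$ has the three properties listed in Section 4.1. Hence, for two different parts,

$$\mathbb E|w|^2\le\tfrac43\sigma^2Mn,\qquad\mathbb E|w-w'|^2\ge\tfrac85\sigma^2Mn.$$

Both norms are $\sigma\sqrt{2M}$-Lipschitz functions of the vectors $y$. By concentration, with probability at least $1-2m^2e^{-cn}$, all parts satisfy

$$|w_i|\le1.18\,\sigma\sqrt{Mn}<R,\qquad|w_i-w_j|\ge1.25\,\sigma\sqrt{Mn}>R.$$

This probability tends to one because $\log m=o(n)$. By Markov's inequality, we can fix a network with these properties and with error at most $Ca$.

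**Step 5: removing the thresholds.** For some coordinate, say the last, the entries of $T$ involving it have squared sum at most $k/n$. Deleting them changes $f_T$ by at most $\sqrt{k/n}$ in $L^2$, and leaves a $B$-flat tensor in dimension $n-1$. Apply Steps 1–4 to that tensor. For large $H$, put

$$c_i=\Big(w_i,\ \sqrt{H^2-2b_i-|w_i|^2}\Big).$$

As $H\to\infty$, the score $-\frac12|x-c_i|^2$ equals $w_i\cdot(x_1,\dots,x_{n-1})+b_i+O(|x_n|/H)$, up to a term independent of $i$. The winner therefore converges almost surely, and the error converges by dominated convergence. Also $c_i-(0,H)\to(w_i,0)$, so the strict inequalities of Step 4 persist. Taking $a$ to be a sufficiently small multiple of $\varepsilon$ completes the proof. ∎

## 5. Applications

### 5.1. Parts versus hidden neurons

**Corollary 1.** *Fix $k\ge2$, $h\ge0$, $\varepsilon\in(0,1)$ and $\delta\in(0,1]$. Let $T$ be a uniformly random unit symmetric tensor of order $k$. With probability tending to one, the least size $L$ of a network with error at most $\varepsilon$ for $f_T$ is $\Theta(n^{1-1/k})$. This holds in each of three classes: single $\delta$-separated competitions, single $\delta$-noisy competitions, and $\delta$-noisy cascades.*

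*Proof.* Combine Lemma 1, Theorem 1, and Theorem 2 with $\rho=0$ or $\rho=\delta$. ∎

The tensors $u^{\otimes k}$ with $|u|=1$ span the symmetric tensors. So the same target is computed exactly by one hidden layer of at most $n^k$ neurons, whose activation is the $k$-th Hermite polynomial. The corollary also shows that noisy hierarchies do not improve the exponent of a single layer.

### 5.2. Lipschitz functions

**Corollary 2.** *There is an absolute constant $C$ with the following property. For every sufficiently small $\varepsilon$ and every $n\ge n_0(\varepsilon)$, there is a 1-Lipschitz function on $\mathbb R^n$ for which any network covered by Theorem 1, with error at most $\varepsilon$, satisfies*

$$\delta^{-4}L+h\ \ge\ n^{1-C\varepsilon\sqrt{\log(1/\varepsilon)}}.$$

*Proof.* Take $k$ disjoint blocks $x^{(1)},\dots,x^{(k)}$ of $d=\lfloor n/k\rfloor$ coordinates each. By Lemma 1, there is a unit $C\sqrt{k\log k}$-flat tensor $S$ in dimension $d$. The function $f(x)=S(x^{(1)},\dots,x^{(k)})$ equals $f_T$, where $T$ is $\sqrt{k!}$ times the symmetrization of $S$ placed on these blocks. This $T$ has unit norm and is $B$-flat with $B=B(k)$.

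Let $F$ be obtained from $f$ by first projecting each block onto the ball of radius $(1+1/k)\sqrt d$. Then $\|F-f\|_2\to0$ as $n\to\infty$. On these balls each block gradient of $f$ has length at most $eC\sqrt{k\log k}$. So $F$ is $\lambda_k$-Lipschitz with $\lambda_k=eCk\sqrt{\log k}$.

Choose the largest $k$ with $\lambda_k\varepsilon\le1/2$. A network with error at most $\varepsilon$ for $F/\lambda_k$ becomes, after rescaling its outputs, a network with error at most $3/4$ for $f$ when $n$ is large. Theorem 1 gives $\Lambda\ge c_kn^{1-1/k}$, and $1/k=O(\varepsilon\sqrt{\log(1/\varepsilon)})$. For large $n$, enlarging $C$ absorbs $c_k$ and the term $\log n$. ∎

### 5.3. Prototypes selected from data

Nearest-neighbor condensing [10] chooses its prototypes from a training sample. For such rules, separation holds automatically.

**Corollary 3.** *There is an absolute $c>0$ such that the following holds with probability tending to one over a standard Gaussian sample of size at most $e^{cn}$. Theorem 1 and Corollary 2 hold with $\delta=1$ for every single competition whose prototypes are distinct sample points, whatever the selection rule, thresholds and outputs.*

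*Proof.* By concentration and a union bound, all sample points have norm at most $1.1\sqrt n$ and mutual distances at least $1.3\sqrt n$. ∎

## 6. Conclusions

For Gaussian inputs and separated or noisy competition, replacing hidden neurons by competing parts costs $\exp(\Theta(n^{1-1/k}))$ parts on a typical polynomial of degree $k$. The lower bound comes from the small nuclear norm of the derivatives of a competition. The matching network draws its prototypes from a strongly tilted distribution that is still log-concave.

Two questions remain open. The first is whether a noiseless network can do better by crowding its prototypes; Theorem 1 shows that it cannot improve the exponent unless its separation is polynomially small in $n$. The second is whether the upper bound of Theorem 2 holds for every polynomial of degree $k$, without flatness.
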